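# The Rate Cost of Tracking an Unstable Target with Message-Driven Beam Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint communication and sensing with one beam that points either at a receiver or at an unstable Gauss-Markov target, and we let the codeword choose the direction. We ask how fast the capacity-distortion function $C(D)$ approaches the capacity $C_\infty$ of the link. Let $a$ be the spectral radius of the dynamics, $q<1$ the probability that a capacity-achieving input points away from the target, and $\chi$ the chi-square divergence of the output of a sensing slot from the capacity-achieving output. For a finite input alphabet, a nondegenerate target and $qa^2>1$, we prove that
$$C_\infty-C(D)=D^{-\theta+o(1)},\qquad \theta=\frac{\log(1+1/\chi)}{\log(qa^2)},$$
provided the link satisfies a balance condition and the receiver assigns sensing slots a mean posterior probability of at least $1/2$. Every binary-input symmetric channel meets both conditions. The threshold $1/2$ cannot be lowered, and below it we obtain only bounds. The same method gives the exact exponential rate at which the $(0,k)$ run-length-limited capacity of a binary-input symmetric channel converges as $k\to\infty$.

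## I. Introduction

In joint communication and sensing (JCAS), one signal both carries data and probes the environment. For i.i.d. states, the tradeoff has a single-letter description [1], [2]. For states with memory, [3] gives a multi-letter formula, and [4] gives outer bounds for a stable Gauss-Markov target.

The closest work is that of Lindstrom and Bloch [5], who compare two ways of serving a receiver while tracking a separate target. Beam switching looks at the target in randomly chosen slots, and a multi-beam strategy splits the power in every slot. For an unstable target, beam switching hits a wall: above a certain rate, no finite distortion is attained. The wall comes from the critical probability of intermittent Kalman filtering [6], [7], and it gives the multi-beam strategy a large advantage at high rates.

The beam in [5] follows independent coin flips and carries no data. Suppose instead that the codeword steers it, as in index modulation [8]. A good communication code then looks at the target often, but it also contains rare long blind stretches during which the error explodes. *How much rate must be given up to suppress those stretches?*

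We show that, whenever a capacity-achieving input uses the sensing direction and $qa^2>1$, the loss decays at least polynomially in $D$. Under the two conditions in the abstract we find the exact exponent, for both open and closed loop codes. At fixed $q$, noise at the receiver increases this exponent. With a fixed constellation, a single beam can then outperform the constant multi-beam split at large $D$.

The problem contains a question about noisy constrained capacity: the cost of forbidding long runs. Its asymptotics are known for noiseless channels (see [9]). For noisy channels, the results we know are low-noise expansions [10], [11], high-noise expansions [12], dual bounds [13], and feedback capacities [14]. We treat fixed noise and growing run length. We find the exponent for all binary-input symmetric channels, and also the leading constant when the noise is moderate.

Our converses test the output against the capacity-achieving distribution, as [15] does for amplitude constraints. One of them uses complex generating functions in the manner of population recovery [17]. The main new ingredient is an input law built from signed weights, whose positivity rests on an induction in the style of Shearer [16].

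Section II fixes notation and Section III describes the model. Section IV states the results, and Section V applies them to beam pointing examples. Proofs are in the appendices.

## II. Notation

We write $x^n=(x_1,\dots,x_n)$, $x_k^j=(x_k,\dots,x_j)$ and $[1;n]=\{1,\dots,n\}$. Relative entropy is denoted $\mathrm{KL}(\cdot\|\cdot)$, and logarithms are natural. Under $E_Q$, the channel outputs are i.i.d. with law $Q$, and $\|\cdot\|_2$ is the corresponding norm.

## III. System Model

The input alphabet $\mathcal X=\{\circ\}\cup\mathcal B$ is finite. The *sensing* symbol $\circ$ points the beam at the target, and the *blind* symbols in $\mathcal B$ point it at the receiver. The target state evolves in $\mathbb R^m$ as
$$S_i=AS_{i-1}+w_{i-1},\qquad w_i\sim\mathcal N(0,\Sigma_w),$$
from a zero-mean Gaussian $S_0$. If $X_i=\circ$, the transmitter observes $Z_i=FS_i+v_i$ with $v_i\sim\mathcal N(0,\Sigma_v)$ and $\Sigma_v\succ0$. Otherwise $Z_i$ is a fixed null symbol.

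The receiver observes $Y_i\sim W_{X_i}$ through a memoryless link with a discrete or Euclidean output alphabet. The message, the initial state and all noises are independent.

Let $C_\infty>0$ be the capacity of the link, $P^*$ a capacity-achieving input law, and $Q$ its output law. Recall that $\mathrm{KL}(W_x\|Q)\le C_\infty$, with equality on the support of $P^*$. We make two assumptions throughout.

**Assumption 1 (Nondegenerate target).** The matrix $A$ has spectral radius $a>1$, $(A,F)$ is detectable, and $(A,\Sigma_w^{1/2})$ is controllable. No ratio of two distinct eigenvalues of modulus at least one is a root of unity.

**Assumption 2.** $p\triangleq P^*(\circ)>0$. We write $q=1-p$.

A code for a uniform message $M$ consists of:

1. encoders $X_i=f_i(M,Z^{i-1})$;
2. estimators $\hat S_i$ that are functions of $(X^i,Z^i)$;
3. a decoder that observes $(Y^n,S^n)$.

The code is *open loop* if the encoders ignore $Z^{i-1}$. Its distortion is $\Delta^{(n)}=\frac1n\sum_{i=1}^nE\|S_i-\hat S_i\|^2$.

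**Definition 1.** $C(D)$ is the supremum of the rates of code sequences with $n\to\infty$, vanishing maximal error probability and $\limsup\Delta^{(n)}\le D$. Further, $C_L$ is the capacity of the link with open loop codewords that never contain $L$ consecutive blind symbols.

Thus $C_L$ is the capacity under a guaranteed revisit time. For binary inputs, it is the $(0,L-1)$ run-length-limited capacity.

Let $\ell=dW_\circ/dQ$, which takes values in $[0,1/p]$, and define
$$\chi=E_Q[\ell^2]-1,\qquad \beta=p(1+\chi),\qquad r=\frac{\chi}{1+\chi}=1-\frac p\beta .$$
The posterior probability of $\circ$ is $p\ell(Y)$, so $\beta\le1$ is its mean given that $\circ$ was sent. We call $\beta$ the *recognition probability*. Finally, put
$$\bar r=\begin{cases}r,&\beta\ge1/2,\\ 1-4p(1-\beta),&\beta<1/2.\end{cases}$$
Then $0<r\le\bar r\le q<1$.

**Definition 2.** The link is *balanced* if $E_{W_x}[\ell]$ is the same for all $x\in\mathcal B$.

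*Remark 1:* Every binary-input link is balanced. So is every link whose symmetries fix $\circ$ and act transitively on $\mathcal B$. A binary-input symmetric channel has $p=1/2$, and hence $\beta>1/2$.

## IV. Main Results

The first lemma relates the tracking error to the beam pattern. Let $P_{i|i}$ denote the Kalman error covariance.

**Lemma 1.**

(a) There is $c_0>0$ such that, for every code and all $i\ge L\ge1$,
$$E\|S_i-\hat S_i\|^2\ge c_0a^{2L}\,\mathbb P(X_{i-L+1}^i\in\mathcal B^L).$$

(b) There is an integer $d$ with the following property. For all $b\ge d$ and $\bar a>a$ there is $c_1$ such that, for every fixed input sequence and $j\le i$,
$$\operatorname{tr}P_{i|i}\le c_1\bar a^{2(i-j)}$$
whenever $j=0$ or the $b$ slots ending at $j$ include at least $d$ sensing slots.

*Proof:* See Appendix A.

The second lemma removes long blind stretches while barely changing the output. Divide time into blocks of $b$ slots, and call a block *sparse* if it has fewer than $d$ sensing slots.

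**Lemma 2.** Fix $d\ge1$, $\rho\in(\bar r,1)$ and $\bar q\in(q,1)$. For all large $b$ and all $K,N\ge1$, there is an input law on $(\operatorname{supp}P^*)^{Nb}$ such that:

1. no $K$ consecutive blocks are sparse;
2. any $k$ consecutive blocks are all sparse with probability at most $\bar q^{bk}$;
3. the output density $\nu$ relative to $Q^{Nb}$ satisfies $E_Q[\nu^2]\le\exp(2N\rho^{bK})$.

*Proof:* See Appendix B.

**Theorem 1 (Cost of tracking).** Under Assumptions 1 and 2, the following hold as $D\to\infty$, whether or not codes are required to be open loop.

(a) If $qa^2<1$, then $C(D)=C_\infty$ for all large $D$.

(b) If $qa^2>1$, then
$$C_\infty-C(D)\le D^{-\bar\theta+o(1)},\qquad \bar\theta=\frac{\log(1/\bar r)}{\log(qa^2)}.$$
If the measures $W_x$ are also linearly independent, then $C_\infty-C(D)\ge D^{-O(1)}$.

(c) If $qa^2>1$, the link is balanced and $\beta\ge1/2$, then
$$C_\infty-C(D)=D^{-\theta+o(1)},\qquad \theta=\frac{\log(1+1/\chi)}{\log(qa^2)}.\tag{1}$$

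*Proof:* See Appendix C.

Part (a) reflects the known critical erasure probability $a^{-2}$ [7]. In part (c), blind runs of length $L$ contribute about $(qa^2)^L$ to the distortion, and removing them costs about $r^L$ in rate. This is exponentially less than their frequency $q^L$ unless $\beta=1$. The next theorem isolates that cost and does not need balance.

**Theorem 2 (Cost of a revisit time).** Under Assumption 2, the following hold as $L\to\infty$.

(a) If $\beta\ge1/2$, then $C_\infty-C_L=r^{L+o(L)}$.

(b) If $\beta\ge3/4$ and $Q(\ell\notin\{0,1+\chi\})>0$, then
$$C_\infty-C_L=\left(\tfrac12+o(1)\right)(1-r)\,r^L.$$

*Proof:* See Appendix D.

The condition $\beta\ge1/2$ marks a real change of behavior.

**Theorem 3 (Recognition threshold).** Under Assumptions 1 and 2, let the link be balanced with $\beta<1/2$, $\operatorname{ess\,inf}\ell>0$ and $\operatorname{ess\,sup}\ell<2(1+\chi)$. Then there is $r_1>r$ such that $C_\infty-C_L\ge r_1^L/L$ for all large $L$. If $qa^2>1$, there is also $\theta_1<\theta$ such that $C_\infty-C(D)\ge D^{-\theta_1}$ for all large $D$.

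*Proof:* See Appendix E.

*Remark 2:* We do not determine the exact tracking exponent for $\beta<1/2$ or for unbalanced links, and we do not treat $qa^2=1$. The wall of [5] disappears even without Assumption 2. Indeed, by Lemma 1(b), periodic bursts of $d$ sensing slots give $C_\infty-C(D)=O(1/\log D)$.

## V. Beam Pointing Examples

### A. Binary Beam Switching

For a binary-input symmetric link and $a^2>2$, Theorem 1 gives $\theta=\log(1+1/\chi)/\log(a^2/2)$. A binary symmetric channel with crossover probability $\delta$ has $\chi=(1-2\delta)^2$. A binary erasure channel with erasure probability $\delta$ has $\chi=1-\delta$.

Theorem 2(b) applies to the first channel for $0<\delta\le(2-\sqrt2)/4\approx0.146$, and to the second for $0<\delta\le1/2$. In these ranges, the $(0,k)$ constraint costs
$$(1+o(1))\,\frac{\chi^{k+1}}{2(1+\chi)^{k+2}}$$
nats per channel use as $k\to\infty$.

### B. Comparison with the Multi-Beam Strategy

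Let the target be scalar. Let the link add Gaussian noise to a point of a finite real or complex constellation that contains $\circ=0$.

Following [5], the multi-beam strategy fixes $\gamma\ge1$, scales the constellation by $\sqrt{1-1/\gamma}$, and measures the target in every slot with noise variance $\gamma\Sigma_v$. Let $C_{\rm mb}(D)$ be its best rate at distortion $D$.

**Corollary 1.** In this setting, $C_\infty-C_{\rm mb}(D)=\Theta(1/D)$. Hence, under the hypotheses of Theorem 1(c) and for all large $D$, beam switching is strictly better if $\theta>1$ and strictly worse if $\theta<1$.

*Proof:* See Appendix F.

On-off signaling has $q=1/2$ and $\chi<1$, so beam switching wins at every SNR when $\sqrt2<a\le2$.

QPSK with an added zero symbol is balanced by symmetry. As the SNR grows, $q\to4/5$, $\beta\to1$ and $\chi\to4$. For the unstable target of [5], $A=-1.15$, this gives $\theta\to3.96$, so beam switching wins at high SNR.

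These comparisons keep the constellation fixed, whereas the Gaussian curves of [5] use an average power constraint.

### C. Numerical Results

Take $A=-1.15$ and $|\mathcal B|=7$. The receiver sees the input, except that with probability $\delta<1$ it sees a uniformly random one of the eight symbols. Then $q=7/8$ and $\chi=7(1-\delta)^2$.

| $\delta$ | 0 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $\beta$ | 1 | 0.834 | 0.685 | 0.554 |
| $\theta$ | 0.91 | 1.11 | 1.38 | 1.75 |

Here $\ell$ takes the values $\delta$ and $1+7(1-\delta)$, and the latter is always below $2(1+\chi)$. By Theorems 1 and 3, formula (1) therefore holds for this family if and only if $\delta\le1-\sqrt{3/7}\approx0.345$.

## References

[1] W. Zhang, S. Vedantam, and U. Mitra, "Joint transmission and state estimation: A constrained channel coding approach," *IEEE Trans. Inf. Theory*, 2011.

[2] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, 2024.

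[3] H. Nikbakht, M. Wigger, S. Shamai, and H. V. Poor, "A memory-based reinforcement learning approach to integrated sensing and communication," arXiv:2412.01077.

[4] M. Bakhshizadeh Mohajer, L. Barletta, A. Dytso, and G. Caire, "Fundamental limits of dynamic tracking and communication: A stationary policy formulation," arXiv:2609.36143.

[5] C. P. Lindstrom and M. R. Bloch, "Rate distortion approach to joint communication and sensing with Markov states: Open loop case," arXiv:2501.15652.

[6] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, 2004.

[7] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

[8] A. M. Elbir, A. Celik, A. M. Eltawil, and M. G. Amin, "Index modulation for integrated sensing and communications: A signal processing perspective," arXiv:2401.08186.

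[9] O. Elishco, T. Meyerovitch, and M. Schwartz, "Semi-constrained systems," arXiv:1401.2612.

[10] G. Han and B. Marcus, "Asymptotics of input-constrained binary symmetric channel capacity," arXiv:0803.3360.

[11] Y. Li and G. Han, "Asymptotics of input-constrained erasure channel capacity," arXiv:1605.02175.

[12] H. D. Pfister, "The capacity of finite-state channels in the high-noise regime," arXiv:1001.1214.

[13] A. Thangaraj, "Dual capacity upper bounds for noisy runlength constrained channels," arXiv:1609.00189.

[14] O. Peled, O. Sabag, and H. H. Permuter, "Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC," arXiv:1712.02690.

[15] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," *IEEE Trans. Inf. Theory*, 2014.

[16] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, 1985.

[17] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *Proc. COLT*, 2017.

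[18] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, 1999.

[19] L. H. Y. Chen and Q.-M. Shao, "Normal approximation under local dependence," *Ann. Probab.*, 2004.

[20] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, 1965.

[21] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

## Appendix A: Proof of Lemma 1 (Tracking error)

(a) Blind slots return no measurement. Hence the event $\{X_{i-L+1}^i\in\mathcal B^L\}$ is determined by $(M,Z^{i-L})$, and on this event so is $\hat S_i$. The error then contains the zero-mean term $A^{L-1}w_{i-L}$, which is independent of the event and of the remaining terms.

Let $e$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $a$. Then $E\|A^{L-1}w_{i-L}\|^2\ge a^{2L-2}e^*\Sigma_we$, and $e^*\Sigma_we>0$ by controllability.

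(b) Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$ and $F=(F_u,F_s)$, where $A_u$ carries the eigenvalues of modulus at least one. The stable component has uniformly bounded second moment, and we estimate it by zero.

We use Schmidt's theorem [18]: if a nonzero complex linear recurrence sequence of order at most $m$ has nonzero characteristic roots, and no ratio of distinct roots is a root of unity, then its number of zeros is bounded in terms of $m$ alone. Let $d$ exceed this bound.

For $s\ne0$, detectability makes some coordinate of $t\mapsto F_uA_u^ts$ a nonzero sequence. By Assumption 1, Schmidt's theorem applies to it. So any $d$ of the matrices $F_uA_u^t$, with distinct $t$, stack to a matrix of full column rank.

Least squares applied to $d$ measurements among the $b$ slots therefore estimates the unstable component at the first of them. Only finitely many measurement patterns occur, so the mean square error is bounded by a constant depending on $b$.

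Propagating this estimate to time $i$, with $\|A^t\|=O(\bar a^t)$, gives error $O(\bar a^{2(i-j)})$. For $j=0$, use the zero estimate. The Kalman filter does at least as well. ∎

## Appendix B: Proof of Lemma 2 (Input law)

### A. Signed Weights

For real $g_1,\dots,g_n$, define
$$\Lambda_n=\sum_{J}\ \prod_{j\in J}g_j\prod_{j\in[1;n]\setminus J}(1-g_j),\tag{2}$$
where $J$ ranges over the subsets of $[1;n]$ that contain no $K$ consecutive integers. This polynomial is affine in each argument. It vanishes if $K$ consecutive arguments equal one, because each $J$ omits one of them.

Set $g_0=0$ and $\Lambda_{-1}=\Lambda_0=1$. We have $\Lambda_n=1$ for $n<K$. For $n\ge K$, subtracting the sets whose first run of length $K$ ends at $n$ gives
$$\Lambda_n=\Lambda_{n-1}-(1-g_{n-K})\,g_{n-K+1}\cdots g_n\,\Lambda_{n-K-1}.\tag{3}$$
We claim that
$$0\le\Lambda_n\le4\Lambda_{n-1}\quad\text{whenever all }g_j\in[-\tfrac13,1].\tag{4}$$

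For nonnegativity, it suffices to treat $g_j\in\{-\frac13,1\}$ with no $K$ consecutive ones. Let $0=j_0<j_1<\cdots$ be the indices with $g_j\ne1$, and put $\alpha_l=(1-g_{j_l})\Lambda_{j_l-1}$, so that $\alpha_0=1$.

Let $j_l$ be the last such index not exceeding $n$. Sorting the sets $J$ by the largest element of $\{0,\dots,n\}\setminus J$ gives
$$\Lambda_n=\alpha_l-\tfrac13\alpha_{l-1}+\tfrac19\alpha_{l-2}-\cdots,$$
where the sum keeps the terms with $j_{l-k}>n-K$. The first term is always kept.

Suppose that $\alpha_k\ge\frac23\alpha_{k-1}>0$ for $1\le k\le l$. The terms then alternate in sign and shrink by a factor of at least two, so $\Lambda_n\ge\alpha_l/2$. In particular, $\alpha_{l+1}=\frac43\Lambda_{j_{l+1}-1}\ge\frac23\alpha_l$. This closes the induction.

For the upper bound in (4), use (3) to write $\Lambda_n=\Lambda_{n-1}-cg_n$, with $c$ independent of $g_n$. Nonnegativity at $g_n=1$ and $g_n=-\frac13$ gives $-3\Lambda_{n-1}\le c\le\Lambda_{n-1}$. Hence $\Lambda_n\le4\Lambda_{n-1}$.

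### B. The Weight of One Block

Let $Tf=E[f(X^b)\mid Y^b]$ for i.i.d. $P^*$ inputs. We construct, for all large $b$, a function $G:\mathcal X^b\to[-\frac13,1]$ such that
$$G=1\text{ on sparse blocks},\qquad E_{P^*}[G]=0,\qquad \|TG\|_2^2\le\rho^b.\tag{5}$$

For $t\in(0,1)$, let $g=1$ on $\mathcal B$ and $g(\circ)=-t$. Then $Tg=1-(1+t)p\ell$, so
$$\|Tg\|_2^2=1-2p(1+t)+p\beta(1+t)^2.$$
The infimum of this expression over $t\in(0,1)$ is $\bar r$. Fix $t$ for which it is below $\rho$.

The sequences $((-t)^k\pi(k))_{k\ge0}$, with $\pi$ a real polynomial, are uniformly dense among the real sequences tending to zero. Indeed, suppose that a summable sequence $(c_k)$ annihilates them all. Then $\sum c_kz^k$ vanishes at $z=-t$ together with all its derivatives, so $c=0$. The Hahn-Banach theorem gives density.

Approximate the sequence $\mathbf 1\{k<d\}$ within $\epsilon$, and correct the first $d$ values by Lagrange interpolation. The correction is uniformly $O(\epsilon)$. We thus obtain a polynomial $\pi$, independent of $b$, with
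$$(-t)^k\pi(k)=1\ \ (k<d),\qquad |t^k\pi(k)|\le\tfrac14\ \ (k\ge d).$$

Let $G_0(x^b)=(-t)^k\pi(k)$, where $k$ counts the sensing slots of $x^b$. Expand $\pi$ in the basis $\binom kj$ and use
$$(-t)^k\binom kj=\sum_{|J|=j}\ \prod_{i\in J}\bigl(-t\mathbf 1\{x_i=\circ\}\bigr)\prod_{i\notin J}g(x_i).$$
Since $T$ acts on each factor separately, $\|TG_0\|_2\le b^{O(1)}\|Tg\|_2^b$.

The mean $\mu_0=E_{P^*}[G_0]$ satisfies $|\mu_0|\le\|TG_0\|_2\to0$. Therefore $G=(G_0-\mu_0)/(1-\mu_0)$ takes values in $[-\frac13,1]$ and satisfies (5) for large $b$.

### C. The Law

Let $G_j$ be $G$ evaluated on block $j$. Give the input the density $\Lambda_N(G_1,\dots,G_N)$ relative to i.i.d. $P^*$.

This density is nonnegative by (4). By (3) and $E_{P^*}[G]=0$, it has total mass one, and the first $j$ blocks have density $\Lambda_j$. Property 1 follows because $G=1$ on sparse blocks.

By (4), the conditional density of a block given the past is at most four. Under $P^*$, a block is sparse with probability at most $b^{O(1)}q^b$, which is below $\bar q^b/4$ for large $b$. This proves property 2.

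Since (2) is affine in each argument, the output density is $\nu=\Lambda_N(H_1,\dots,H_N)$, where $H_j=TG_j$. Under $Q$, the $H_j$ are independent with mean zero and second moment at most $\rho^b$. The two terms on the right of (3) are therefore orthogonal.

It follows that $V_n=E_Q[\Lambda_n(H_1,\dots,H_n)^2]$ is nondecreasing and, for $n\ge K$,
$$V_n\le V_{n-1}+2\rho^{bK}V_{n-K-1}\le(1+2\rho^{bK})V_{n-1}.$$
This proves property 3. ∎

## Appendix C: Proof of Theorem 1 (Cost of tracking)

### A. Converse Proof

For any code, $(M,S^n)-X^n-Y^n$ is a Markov chain. By Fano's inequality, the rate is therefore at most $\frac1nI(X^n;Y^n)+o(1)$.

Divide time into $\lfloor n/L\rfloor$ windows of length $L$ and a remainder. The link is memoryless, so mutual information is subadditive over windows. In each window,
$$I(X^L;Y^L)\le LC_\infty-\mathrm{KL}(P_{Y^L}\|Q^L).\tag{6}$$

Define
$$\Phi_L=\min\bigl\{\mathrm{KL}(P_{Y^L}\|Q^L):\ P_{X^L}(\mathcal B^L)\le q^L/4\bigr\}.$$
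Apply Lemma 1(a) at the end of each window. For large $n$, the average of the window laws gives $\mathcal B^L$ probability at most $2LD/(c_0a^{2L})$.

Let $qa^2>1$, and let $L$ be the least positive integer with $(qa^2)^L\ge8LD/c_0$. By (6) and convexity of relative entropy,
$$C_\infty-C(D)\ge\frac{\Phi_L}{L},\qquad L=(1+o(1))\frac{\log D}{\log(qa^2)}.\tag{7}$$

To bound $\Phi_L$, take a function $\varphi$ of one output with
$$|\varphi|\le1,\qquad E_{W_\circ}[\varphi]=0,\qquad 0<E_Q[\varphi^2]\le E_Q[\varphi]\triangleq\mu.\tag{8}$$
Put $\psi=\prod_{i=1}^L\varphi(Y_i)$. The Donsker-Varadhan inequality, together with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
$$\mathrm{KL}(P_{Y^L}\|Q^L)\ge-\tfrac12E_P[\psi]-\log E_Q[e^{-\psi/2}]\ge\tfrac14\mu^L-\tfrac12E_P[\psi].\tag{9}$$

Suppose that $E_{W_x}[\varphi]$ is constant on $\mathcal B$. The constant must be $\mu/q$, so $E_P[\psi]=(\mu/q)^LP_{X^L}(\mathcal B^L)$. Hence $\Phi_L\ge\mu^L/8$.

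If the $W_x$ are linearly independent, some bounded function has mean $\mathbf 1\{x\in\mathcal B\}$ under each $W_x$. A small positive multiple of it satisfies (8). With (7), this gives the lower bound in (b).

For (c), take
$$\varphi=1-\frac{\ell}{1+\chi}.\tag{10}$$
Direct calculation gives $E_{W_\circ}[\varphi]=0$ and $E_Q[\varphi]=E_Q[\varphi^2]=r$. Also $1-1/\beta\le\varphi\le1$, so (8) holds with $\mu=r$ when $\beta\ge1/2$. Balance makes $E_{W_x}[\varphi]$ constant on $\mathcal B$. Thus (7) gives $C_\infty-C(D)\ge r^L/(8L)=D^{-\theta+o(1)}$.

### B. Achievability Proof

Fix $\bar a>a$, $\bar q\in(q,1)$ and $\rho\in(\bar r,1)$. Take $d$ from Lemma 1 and $b$ from Lemma 2. Fix $K$, and let $n=Nb\to\infty$. With $\tau=2\rho^{bK}/b$, we have $E_Q[\nu^2]\le e^{n\tau}$.

1. *Codebook generation:* Draw $\lceil e^{nR}\rceil$ codewords independently from the law of Lemma 2. The encoder sends the codeword of the message and runs the Kalman filter.

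2. *Decoding:* Let $\imath(x^n;y^n)=\sum_i\log\frac{dW_{x_i}}{dQ}(y_i)$. Output the unique codeword with $\imath\ge n(C_\infty-\epsilon)$, if there is one.

3. *Analysis of probability of error:* Given the transmitted codeword, $\imath$ has mean $nC_\infty$ and variance $O(n)$, uniformly in that codeword. So it passes the test with probability tending to one.

   By Markov's inequality, $\nu(Y^n)>e^{n(\tau+\epsilon)}$ has probability at most $e^{-n\epsilon}$. Under $Q^n$, any fixed word passes with probability at most $e^{-n(C_\infty-\epsilon)}$. Hence some wrong codeword passes with probability at most
   $$e^{-n\epsilon}+e^{n(R+\tau+2\epsilon-C_\infty)}.$$
   This vanishes for $R<C_\infty-\tau$ and small $\epsilon$.

4. *Analysis of expected distortion:* Let $jb\le i<(j+1)b$, and let $k<K$ be the number of consecutive sparse blocks ending with block $j$. Lemma 1(b) gives $\operatorname{tr}P_{i|i}\le c_1\bar a^{2b(k+1)}$. By property 2,
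   $$E[\operatorname{tr}P_{i|i}]\le D_K\triangleq c_1\bar a^{2b}\sum_{k=0}^{K-1}(\bar q\bar a^2)^{bk}.\tag{11}$$

5. *Expurgation:* A codeword has distortion at most $4D_K$ with probability at least $3/4$. So in some codebook, half of the codewords have both this distortion and vanishing error probability. Deleting the others does not increase their error probabilities.

Thus $C(4D_K)\ge C_\infty-2\rho^{bK}/b$, using open loop codes.

If $qa^2>1$, then $D_K=\Theta((\bar q\bar a^2)^{bK})$. Choose the largest $K$ with $4D_K\le D$. This gives the exponent $\log(1/\rho)/\log(\bar q\bar a^2)$. Letting $(\rho,\bar q,\bar a)\to(\bar r,q,a)$ proves the upper bounds in (b) and (c).

If $qa^2<1$, choose $\bar q\bar a^2<1$ and use i.i.d. $P^*$ inputs instead. Then $\tau=0$, and (11) holds with $K=\infty$ and a convergent sum. This proves (a). ∎

## Appendix D: Proof of Theorem 2 (Cost of a revisit time)

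Let $\varphi$ be as in (10), and write $\varphi_i=\varphi(Y_i)$ and $\varphi_0=0$.

For part (b), we have $\varphi\in[-\frac13,1]$, and $\varphi$ is not $\{0,1\}$-valued. Hence $r_3\triangleq E_Q|\varphi|^3<r$. Put $\epsilon_L=(1-r)r^L$ and
$$\xi_i=(1-\varphi_{i-L})\,\varphi_{i-L+1}\cdots\varphi_i\quad(i\ge L),\qquad \xi_i=0\quad(i<L).$$
Since $E_Q[\varphi]=E_Q[\varphi^2]=r$, the functions $\varphi$ and $1-\varphi$ are orthogonal. Under $Q$, the $\xi_i$ are $L$-dependent, and for $i>L$,
$$E[\xi_i]=E[\xi_i^2]=\epsilon_L,\qquad E[\xi_i\xi_j]=0\ \ (0<|i-j|\le L),\qquad E|\xi_i|^3=O(r_3^L).\tag{12}$$
The same holds for $i=L$ with $r^L$ in place of $\epsilon_L$.

### A. Converse Proof

(a) Every window of $L$ slots contains a sensing slot, so $E_P[\psi]=0$ in (9). With (6), this gives $C_\infty-C_L\ge r^L/(4L)$.

(b) Fix an integer $h\ge2$. On a window of $hL$ slots, let $\Xi=\sum_{i=L+1}^{hL}\xi_i$. Every admissible input law has $E_P[\Xi]=0$.

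Since $1-\varphi\le2(1-|\varphi|)$, for $i_0\ge L$ we have
$$\sum_{i=i_0+1}^{i_0+L}|\xi_i|\le2\sum_{j=i_0-L+1}^{i_0}(1-|\varphi_j|)\prod_{k=j+1}^{i_0}|\varphi_k|\le2,$$
because the middle sum telescopes. So $|\Xi|\le2h$. The Donsker-Varadhan inequality and (12) now give
$$\mathrm{KL}(P_{Y^{hL}}\|Q^{hL})\ge E_Q[1-e^{-\Xi}]\ge E_Q\Bigl[\Xi-\tfrac12\Xi^2-e^{2h}|\Xi|^3\Bigr]=\tfrac12(h-1)L\epsilon_L-o(\epsilon_L).$$
Apply (6) to windows of length $hL$. Letting $L\to\infty$ and then $h\to\infty$ gives $C_\infty-C_L\ge(\frac12-o(1))\epsilon_L$.

### B. Achievability Proof

(a) Use Lemma 2 with $d=1$ and $K=\lfloor L/b\rfloor-1$. A blind run of length $L$ would contain $K$ whole sparse blocks, so none occurs. The code of Appendix C gives $C_\infty-C_L\le2\rho^{L-2b}$. Let $L\to\infty$ and then $\rho\downarrow r$.

(b) Fix $c>0$ and let $n=\lfloor c/\epsilon_L\rfloor$. Let $g=1$ on $\mathcal B$ and $g(\circ)=1-1/\beta\ge-\frac13$, so that $Tg=\varphi$.

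Use (2) with $K=L$, and put $z_n=\Lambda_n(r,\dots,r)\in(0,1]$. By (4), $\Lambda_n(g(X_1),\dots,g(X_n))/z_n$ is a probability density relative to i.i.d. $P^*$. It vanishes on words with a blind run of length $L$.

The output density is $\nu_n/z_n$, where $\nu_i=\Lambda_i(\varphi_1,\dots,\varphi_i)$. The terms of (2) are orthogonal under $Q$, so
$$E_Q[\nu_n^2]=z_n\le1.\tag{13}$$

We next find the limit law of $\nu_n$ under $Q$. By (12), $\sum_{i\le n}E|\xi_i|^3=O((r_3/r)^L)$. So $\sum_i|\xi_i|^3\le L^{-9}$ with probability tending to one. Work on this event, and put $y_i=1-\nu_i/\nu_{i-1}$. By (3),
$$y_i=\xi_i\prod_{j=i-L}^{i-1}(1-y_j)^{-1}.$$
For large $L$, induction gives $\nu_i>0$ and $|y_i|\le2|\xi_i|\le2L^{-3}$.

With $\sigma_i=\sum_{j=i-2L}^i|\xi_j|$, expansion to second order gives
$$\log(1-y_i)=-\xi_i-\eta_i+O(\sigma_i^3),\qquad \eta_i\triangleq\tfrac12\xi_i^2+\xi_i\sum_{j=i-L}^{i-1}\xi_j.$$
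Also $\sum_i\sigma_i^3\le(2L+1)^3L^{-9}\to0$. Therefore $\log\nu_n=-\sum_i\xi_i-\sum_i\eta_i+o(1)$ on this event.

By (12), the mean and variance of $\sum_i\xi_i$ both tend to $c$. For $L$-dependent centered summands $U_i$ whose sum has unit variance, [19] bounds the Kolmogorov distance to the standard normal law by $75(10L+1)^2\sum_iE|U_i|^3$. Hence $\sum_i\xi_i\Rightarrow\mathcal N(c,c)$.

By (12) and Hölder's inequality, $\sum_iE[\eta_i]\to c/2$ and $E|\eta_i|^{3/2}\le L^{O(1)}r_3^L$. Split the $\eta_i$ into $2L+1$ subsequences of independent terms. For independent centered summands, [20] gives $E|\sum_iU_i|^{3/2}\le2\sum_iE|U_i|^{3/2}$. Hence $\sum_i\eta_i\to c/2$ in probability.

Thus $\nu_n\Rightarrow e^U$ with $U\sim\mathcal N(-3c/2,c)$. By (13), $\nu_n$ and $\nu_n\log\nu_n$ are uniformly integrable. So $z_n\to e^{-c}$ and $E_Q[\nu_n\log\nu_n]\to-\frac c2e^{-c}$, which gives
$$\mathrm{KL}(P_{Y^n}\|Q^n)=\frac{E_Q[\nu_n\log\nu_n]}{z_n}-\log z_n\to\frac c2.$$

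The inputs lie in the support of $P^*$, so $I(X^n;Y^n)=nC_\infty-c/2+o(1)$. Append one sensing slot to each word, and code over these words as super-letters. The constraint then holds across their boundaries, and
$$C_\infty-C_L\le\frac{C_\infty+c/2+o(1)}{n+1}=\Bigl(\frac12+\frac{C_\infty}{c}+o(1)\Bigr)\epsilon_L.$$
Since $c$ is arbitrary, the result follows. ∎

## Appendix E: Proof of Theorem 3 (Recognition threshold)

By (6), $C_\infty-C_L\ge\Phi_L/L$. In view of (7), it suffices to find $\eta>0$ such that $\Phi_L\ge(re^\eta)^L$ for all large $L$.

Suppose that an input law $P$ has $P(\mathcal B^L)\le q^L/4$, output density $\nu$, and divergence $\Phi\triangleq E_Q[\nu\log\nu]\le(re^\eta)^L$. Let $k$ be the number of sensing slots.

Take $\varphi$ from (10), and put $u=r/q$ and $\varphi_z=\varphi+z(u-\varphi)$ for $z\in\mathbb C$. By balance, $\varphi_z$ has mean $u$ under each blind symbol and mean $uz$ under $\circ$. With $\psi_z=\prod_i\varphi_z(Y_i)$, we obtain the polynomial
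$$f(z)\triangleq u^L\bigl[(q+pz)^L-E_P[z^k]\bigr]=E_Q[(1-\nu)\psi_z],\qquad f(0)\ge\tfrac34r^L.$$
We bound $f$ in two ways on a small circle $|z|=\zeta$.

First, use $\nu-1=(\sqrt\nu-1)^2+2(\sqrt\nu-1)$ and $E_Q[(\sqrt\nu-1)^2]\le\Phi$ to get
$$|f(z)|\le\Phi\|\psi_z\|_\infty+2\sqrt\Phi\,\|\psi_z\|_2.$$
The hypotheses on $\ell$ give $\|\varphi\|_\infty<1$, so $\|\varphi_z\|_\infty\le e^{-\zeta}$ for small $\zeta$. Also $\|\varphi_z\|_2^2=r\bigl(1-2(1-u)\operatorname{Re}z+O(\zeta^2)\bigr)$, and $0\le1-u\le1$. For a constant $c>0$ depending only on the link,
$$|f(z)|\le3r^L\exp\bigl(L[\eta+c\zeta^2-(1-u)\operatorname{Re}z]\bigr).\tag{14}$$

Second, positivity of $P$ gives $|E_P[z^k]|\le E_P[\zeta^k]$. Using (14) at $z=\zeta$,
$$|f(z)|\le2u^L(q+p\zeta)^L+|f(\zeta)|\le5r^L\exp\bigl(L[\eta+c\zeta^2+\zeta p/q]\bigr).\tag{15}$$

By Jensen's formula, $\log|f(0)|$ is at most the mean of $\log|f|$ on the circle. Taking the smaller of (14) and (15) at each point gives
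$$\log\tfrac3{20}\le L(\eta+c\zeta^2-\kappa\zeta),\qquad \kappa\triangleq-\frac1{2\pi}\int_0^{2\pi}\min\Bigl\{-(1-u)\cos\omega,\ \frac pq\Bigr\}\,d\omega.$$

Since $\beta<1/2$, we have $1-u=\frac pq(\frac1\beta-1)>\frac pq$, and so $\kappa>0$. Fix a small $\zeta\le\kappa/(4c)$ and take $\eta=\kappa\zeta/2$. The right side is then at most $-L\kappa\zeta/4$, a contradiction for large $L$. ∎

## Appendix F: Proof of Corollary 1 (Multi-beam comparison)

Under the multi-beam strategy, the estimate $Z_i/F$ has error $\gamma\Sigma_v/F^2$. Conversely, the Kalman recursion gives
$$P_{i|i}^{-1}\le a^{-2}P_{i-1|i-1}^{-1}+\frac{F^2}{\gamma\Sigma_v},$$
so $\liminf_iP_{i|i}\ge(1-a^{-2})\gamma\Sigma_v/F^2$. The optimal distortion is therefore $\Theta(\gamma)$.

For a fixed input law, the derivative of mutual information in the SNR is a positive constant times the minimum mean square error (MMSE) of the input [21]. The constellation is finite, so the MMSE is bounded, and the rate loss is $O(1/\gamma)$.

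Now consider the input laws whose mutual information at full power is at least $C_\infty/2$. They form a compact set that contains no point mass. Their MMSE is therefore bounded away from zero at full power, and hence at every lower power. Each of them loses $\Omega(1/\gamma)$, while every other law loses at least $C_\infty/2$.

The loss is thus $\Theta(1/\gamma)$, which gives $C_\infty-C_{\rm mb}(D)=\Theta(1/D)$. Comparing with (1) completes the proof. ∎
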